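# Multiple Shooting without Initial Data: Finding and Counting Well-Conditioned Solutions of Nonlinear Boundary Value Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth two-point boundary value problem for $n$ differential equations is considered on an interval of length $T$, with time scaled so that the Lipschitz constant is at most 1. Suppose it has one solution, bounded by $R$, at which the inverse of the multiple shooting Jacobian has norm at most $K$. Then, without any initial guess, $T\,M^{O(n^2)}$ operations produce a point from which Newton's method converges quadratically to a solution with bounds $R+1$ and $2K$. Here $M$ bounds $n$, $K$, $R$ and the derivatives of the data. If every solution with the larger bounds also satisfies the smaller ones, the exact number of these solutions is obtained with as many operations on long integers. Under the exponential time hypothesis, the order $n^2$ of the exponent is optimal for finding a well-conditioned solution. If the Jacobian may have one very small singular value, solvability is NP-hard already for $n=4$.

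## 1. Introduction

Multiple shooting is the standard way to treat sensitive boundary value problems

$$y'=f(t,y),\quad t\in[0,T],\quad y(t)\in\mathbb R^n,\qquad r(y(0),y(T))=0. \tag{1.1}$$

Let time be scaled so that $f$ has Lipschitz constant at most 1 in $y$, and let $T$ be an integer. If $\varphi_j$ denotes the flow from $t=j$ to $t=j+1$, the equations to be solved are

$$\varphi_j(s_j)-s_{j+1}=0\quad(0\le j<T),\qquad r(s_0,s_T)=0. \tag{1.2}$$

Let $J(s)$ be their Jacobian, and let

$$\kappa(s):=\|J(s)^{-1}\|\in(0,\infty]. \tag{1.3}$$

(Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_\infty$ the maximum or row sum norm.) At a solution, $\kappa$ can be moderate even when the initial value problem amplifies errors exponentially in $T$. This explains the *local* advantage over simple shooting (Weiss [22], Ascher/Mattheij/Russell [3]).

The *global* difficulty remains. Far from a solution the Jacobian may be nearly singular, and the iteration may stall. Deuflhard [10] introduced natural level functions and a rank strategy for this situation and for bad initial data. His convergence theorem, however, needs a nonsingular Jacobian on a whole component of a level set. This paper asks what can be guaranteed when good conditioning is assumed *at one unknown solution and nowhere else*.

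Known global techniques do not settle this question.

- Scanning the initial values may require a mesh that is exponentially fine in $T$. Condition-based grid methods (Cucker/Krick/Malajovich/Wschebor [8]) cost exponentially much in the number of unknowns, here $n(T+1)$. Polynomial homotopies (Allgower/Bates/Sommese/Wampler [1]) may have to follow exponentially many paths. The complexity theory of Kacewicz [16] concerns high accuracy on a fixed interval.
- Dynamic programming and related linear programs use the chain structure to make the *residual* small (Bienstock/Muñoz [6], Krishna/Ravi [17]). A small residual does not imply that a solution is near. Dynamic programming has also been used to start shooting in optimal control (Cristiani/Martinon [7]), where a value function is available.
- Graphs of boxes, combined with hyperbolicity tests, are used in rigorous numerics for dynamical systems (Osipenko [19], Hruska [14], Arai [2]). This is the closest idea to the search below. There the aim is typically to verify hyperbolicity of a whole invariant set. Here one well-conditioned trajectory must be found among possibly exponentially many ill-conditioned or spurious ones, which may pass through the same boxes.

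It is shown below that, for fixed $n$ and fixed bounds, a well-conditioned solution can be found at a cost *linear* in $T$. The number of such solutions may be exponential in $T$. Under a gap condition they can nevertheless be counted exactly, with a linear number of integer operations. Counting orbits by signed matrix products is reminiscent of Manning's theorem [18], but no Markov partition is available here.

§ 2 gives local estimates for band systems that do not depend on the number of unknowns. In § 3 it is shown that the conditioning of a band matrix, and the sign of its determinant, can be determined with bounded memory. § 4 contains the global results, including a probabilistic bound for variational problems that needs no conditioning hypothesis. § 5 applies them to (1.2). Lower bounds are proved in § 6.

## 2. Newton's Method for Band Systems

Let $F=(F_1,\dots,F_N):\mathbb R^N\to\mathbb R^N$ have Jacobian $J$, and define $\kappa$ as in (1.3). For integers $K,R\ge1$ put

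$$Z(K,R):=\{z\mid F(z)=0,\ \|z\|_\infty\le R,\ \kappa(z)\le K\}.$$

(2.1) **Standard Assumptions.**

I. *$F$ is $C^2$, and $F_k$ depends only on the $x_i$ with $|i-k|\le w$, where $w\ge1$.*

II. *$|F_k(0)|\le M$, $\ \sum_i|\partial_iF_k|\le M$ and $\sum_{i,j}|\partial_i\partial_jF_k|\le M$ everywhere.*

III. *$M$ is an integer with $M\ge\max\{10,\,2w+1,\,K,\,R\}$.*

A matrix with $a_{ij}=0$ for $|i-j|>w$ is called a *band matrix*. Estimating row and column sums gives

$$\|J(x)\|\le M^2,\qquad \|J(x)-J(y)\|_\infty\le M\|x-y\|_\infty,\qquad \|J(x)-J(y)\|\le M^2\|x-y\|_\infty. \tag{2.2}$$

Two lengths are fixed, both independent of $N$:

$$\rho:=M^{-10},\qquad h:=M^{-35}.$$

The first lemma is a form of the known exponential decay of inverses of band matrices (compare Demko/Moss/Smith [9]).

**Lemma 2.1.** *Let $A$ be a band matrix with $\|A\|_\infty\le M$. If one of the norms $\|A^{-1}\|$, $\|A^{-1}\|_\infty$ is at most $2M$, then both are at most $M^7$.*

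*Proof.* Fix $k$. Put $\theta=1/(4M^4)$ and $W=\operatorname{diag}(e^{\theta|i-k|})$. The entries of $WAW^{-1}-A$ have modulus at most $2\theta w|a_{ij}|\le\theta M|a_{ij}|$. Both norms of this difference are therefore at most $\theta M^3=1/(4M)$. Hence $WA^{-1}W^{-1}$ is bounded by $4M$ in the norm of the hypothesis, and

$$|(A^{-1})_{ik}|\le4Me^{-\theta|i-k|}.$$

All row and column sums of $|A^{-1}|$ are thus at most $4M(1+2/\theta)\le M^7$. ◊

**Lemma 2.2.** *Assume* (2.1) *and $\kappa(x)\le2M$.*

a) *If $\|y-x\|_\infty\le3\rho$ and $\|y'-x\|_\infty\le3\rho$, then*

$$\|F(y)-F(y')\|_\infty\ge\|y-y'\|_\infty/(2M^7).$$

b) *If also $\|F(x)\|_\infty\le4Mh$, there is a zero $z$ with $\|z-x\|_\infty\le M^9h$. The ordinary Newton iterates starting at $x$ satisfy $\|x^{(l)}-z\|_\infty\le2^{-2^l}$.*

*Proof.* By Lemma 2.1 and (2.2), on the ball in a) one has

$$\|I-J(x)^{-1}J(y)\|_\infty\le3M^8\rho\le\tfrac12.$$

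This gives a), and also $\|J(y)^{-1}\|_\infty\le2M^7$.

In b), the map $y\mapsto y-J(x)^{-1}F(y)$ contracts the ball of radius $8M^8h$ about $x$ into itself. Its fixed point is $z$. The Newton errors satisfy $e_{l+1}\le M^8e_l^2$, and $M^8e_0\le\frac12$. ◊

In particular,

$$\text{distinct points of } Z(2K,R+1)\text{ are more than }3\rho\text{ apart in }\|\cdot\|_\infty. \tag{2.3}$$

## 3. A Rank Test with Bounded Memory

The smallest singular value $\sigma(A)$ depends on all rows of $A$. To test it on exponentially many Jacobians at once, the information carried from row to row must not grow with $N$. The next lemma achieves this by a backward error argument in the manner of Wilkinson [23].

**Lemma 3.1.** *Let $A$ be a band matrix with entries in $h\mathbb Z$ and $\|A\|\le2M^2$. There is a deterministic procedure which reads the rows of $A$ once, in order, and stores $O(w^2\log M)$ bits besides the row index. It has the following properties.*

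a) *It accepts $A$ if $\sigma(A)\ge0.9/K$.*

b) *It accepts $A$ only if $\sigma(A)\ge0.7/K$.*

c) *If it accepts, it returns $\operatorname{sgn}\det A$.*

*Proof.* Two eliminations are run side by side. Both rest on one observation: adding a matrix to a Schur complement has the same effect as adding it, in the same positions, to the original matrix.

1) Choose $\mu\in h^2\mathbb Z$ within $h^2$ of $0.64/K^2$. Apply symmetric Gaussian elimination without pivoting to

$$H:=A^TA-\mu I.$$

Step $k$ alters only the entries with $k<i,j\le k+2w$. Round these symmetrically to $h^2\mathbb Z$. Reject if a pivot is not positive or an entry exceeds $5M^4$ in modulus.

At each stage the current matrix is an exact Schur complement of $H+E$, where $E$ is the sum of the rounding errors so far. Each entry is rounded at most $2w$ times, and $E$ has half bandwidth at most $2w$. Thus $\|E\|\le2M^2h^2$.

If $\sigma(A)\ge0.9/K$, every such $H+E$ is positive definite with norm at most $5M^4$. The same then holds for its Schur complements, so there is no rejection. Conversely, if all pivots are positive, the final $H+E$ is positive definite. This implies $\sigma(A)\ge0.7/K$.

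2) Put $A_1=A$. The matrix $A_k$ has rows and columns $k,\dots,N$. Its rows with index at most $k+w$ are supported in the columns up to $k+2w$. Its other rows are still those of $A$, and vanish in column $k$.

For $k<N$, apply to the first group of rows a rotation, of determinant $+1$, which turns column $k$ into a positive multiple of the first unit vector. Delete the first row and column, obtaining $A'_{k+1}$. Then replace the altered entries by multiples of $h$, with errors at most $h$. This gives $A_{k+1}$. Reject if a first column vanishes or an entry exceeds $3M^2$ in modulus.

Suppose $\sigma(A)\ge0.7/K$. It is claimed that all singular values of all $A_k$ lie in $[0.6/K,\,3M^2]$. Assume this up to index $k$. The Gram matrix of $A'_{k+1}$ is the Schur complement of $A_k^TA_k$, so the singular values of $A'_{k+1}$ lie in the same interval.

The rounding has norm at most $Mh$. It changes the Gram matrix by a matrix $E_k$ with $\|E_k\|\le7M^3h$, supported in the positions $k<i,j\le k+2w$. The $E_j$ with $j$ in one residue class modulo $2w$ occupy disjoint diagonal blocks. Therefore

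$$\Big\|\sum_{j\le k}E_j\Big\|\le7M^4h.$$

Now $A_{k+1}^TA_{k+1}$ is a Schur complement of $A^TA+\sum_{j\le k}E_j$. This proves the claim for $k+1$.

Hence the second elimination does not reject. Since $Mh<0.6/K$, no rounding changes the sign of a determinant. So $\operatorname{sgn}\det A$ is the sign of the number $A_N$.

3) Accept if neither elimination rejects. Each works at most $3w$ rows behind the input and stores $O(w^2)$ numbers of $O(\log M)$ bits. ◊

## 4. Global Results

At points $x\in h\mathbb Z^N$ fix approximations $\tilde F(x)$ and $\tilde J(x)$ with entries in $h\mathbb Z$ and entrywise errors at most $h$. The matrix $\tilde J$ is to be a band matrix. Its row $k$, like $\tilde F_k$, is to depend only on the $x_i$ with $|i-k|\le w$. Then $\|\tilde J-J\|\le Mh$.

An *operation* is one evaluation of such a component or row, or an arithmetic operation on numbers of $O(\log(NM))$ bits. A *long operation* may also be an addition, subtraction or comparison of integers of $O(N\log M)$ bits.

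**Definition.** *A point $x\in h\mathbb Z^N$ with $\|x\|_\infty\le R+\frac12$ is called "admissible" if $\|\tilde F(x)\|_\infty\le3Mh$ and the procedure of Lemma* 3.1 *accepts $\tilde J(x)$.*

### a) Finding Solutions

**Theorem 4.1.** *Assume* (2.1). *From every admissible point $x$, Newton's method converges as in Lemma* 2.2 b) *to a zero $z(x)$. The set $Z^*$ of these zeros satisfies*

$$Z(K,R)\subset Z^*\subset Z(2K,R+1). \tag{4.1}$$

a) *In $N M^{O(w^2)}$ operations one finds an admissible point or proves that $Z(K,R)$ is empty.*

b) *Let $c=\sum_kc_k$, where $c_k$ depends only on the $x_i$ with $|i-k|\le w$ and can be evaluated like $F_k$. Suppose $\sum_i|\partial_ic_k|\le M$ for $\|x\|_\infty\le R+1$. If $Z(K,R)\ne\emptyset$, the point in* a) *can be chosen, at the same cost, so that*

$$c(z(x))\le\min_{Z(K,R)}c+NM^{-24}.$$

c) *Starting points for the elements of $Z^*$ can be listed without repetition. The $p$-th one costs $pN M^{O(w^2)}$ long operations.*

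*Proof.* 1) Let $x$ be admissible. Then $\sigma(J(x))\ge0.6/K$ and $\|F(x)\|_\infty\le4Mh$. Lemma 2.2 gives a zero $z(x)$ within $M^9h$ of $x$. By (2.2), $\sigma(J(z(x)))\ge1/(2K)$. This proves the second inclusion.

Let $z\in Z(K,R)$. By (2.2), for every lattice point $x$,

$$\|x-z\|_\infty\le2\rho\quad\Longrightarrow\quad\|\tilde J(x)-J(z)\|\le0.1/K. \tag{4.2}$$

For these $x$ the matrix $\tilde J(x)$ is accepted, and its determinant has the sign of $\det J(z)$. A lattice point nearest to $z$ also passes the residual test. By (2.3), its zero is $z$. This proves (4.1).

2) Choose $x_1,x_2,\dots$ successively. Once $x_{k+w}$ is known, $\tilde F_k$ can be tested and row $k$ of $\tilde J$ can be passed to the procedure. The last $w$ rows are treated at the end.

Define a *state* as the last $2w$ coordinates together with the memory of the procedure. There are $M^{O(1)}$ choices for each coordinate, and $M^{O(w^2)}$ states at each level. Join two states at consecutive levels by an edge labelled $x_k$ if that choice leads from one to the other without rejection.

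The admissible points correspond bijectively to the accepting paths in this layered graph. The graph can be built and searched in $N M^{O(w^2)}$ operations. This proves a).

3) Give the edges the costs $c_k$, computed to accuracy $h$, and take a shortest accepting path. Passing from a zero in $Z(K,R)$ to its nearest lattice point changes $c$ by at most $NMh$. Passing from $x$ to $z(x)$ changes it by at most $NM^{10}h$. The total error is at most $N(M+2+M^{10})h\le NM^{-24}$. This proves b).

4) Suppose admissible points $x^1,\dots,x^{p-1}$ with distinct zeros have been found. By (2.3), an admissible $x$ has $z(x)=z(x^i)$ exactly when $\|x-x^i\|_\infty\le\rho$. This condition restricts each edge label separately, and no admissible point satisfies it for two indices $i$.

For each state, count the accepting continuations, both without restriction and under each of the $p-1$ restrictions. Given an initial segment of $x$, subtract from the first count those belonging to the restrictions which the segment satisfies. The result is the number of its admissible completions with a new zero. Choose the coordinates one by one so that this number stays positive. If it is zero at the outset, the list is complete. ◊

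*Remark.* $K$ and $R$ need not be known. If one tries $K=R=1,2,4,\dots$, the bound in a) holds for every pair with $Z(K,R)\neq\emptyset$.

### b) Counting Solutions

Counting paths does not count zeros. One zero may have exponentially many admissible points, and their number varies from zero to zero. The paths will therefore be given integer weights which sum to exactly 1 at each zero.

For a lattice point $v$, let $b_k(v)=1$ if $\tilde F_k(v)>0$, and $b_k(v)=0$ otherwise. For a permutation $\pi$ of $\{1,\dots,N\}$ put $v_k=x+h(e_{\pi(1)}+\dots+e_{\pi(k)})$, with $v_0=x$. Define

$$\Omega(x):=\sum_\pi\operatorname{sgn}\pi\prod_{k=1}^N\big(b_k(v_k)-b_k(v_{k-1})\big). \tag{4.3}$$

This is a discrete Jacobian determinant on the cube $x+[0,h]^N$. Formulas for the degree in terms of signs are classical (see Stenger [21]). This one is chosen because it factors along the band.

**Lemma 4.2.** *Let $Q$ be a box made of lattice cubes. Suppose that on each cube of $Q$ meeting $\partial Q$, some component satisfies $|F_k|>h$ throughout. Then the sum of $\Omega$ over the cubes of $Q$ equals $\deg(F,Q,0)$.*

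*Proof.* The simplices $[v_0,\dots,v_N]$ triangulate $Q$. With coefficients $\operatorname{sgn}\pi$ they form the fundamental cycle of $(Q,\partial Q)$. Let $Q_k$ be the union of the cubes on which $|F_k|>h$ throughout. Then $\partial Q\subset\bigcup Q_k$, and on $Q_k$ the 0-cochain $b_k$ is the indicator of $F_k>0$.

The connecting homomorphism maps the indicator of the positive half-line to a generator $u$ of $H^1(\mathbb R,\mathbb R\setminus\{0\})$. By naturality, the coboundary $\delta b_k$ represents $F_k^*u\in H^1(Q,Q_k)$. Hence $\delta b_1\smile\dots\smile\delta b_N$ represents $F^*(u\times\dots\times u)$. The class $u\times\dots\times u$ generates $H^N(\mathbb R^N,\mathbb R^N\setminus\{0\})$ (see Hatcher [13, § 3.2] for these relative products).

The value of this cup product on the fundamental cycle is therefore the degree, up to a sign depending only on $N$. By the simplicial formula for the cup product, that value is $\sum\Omega(x)$. For a generic translate of the identity, with exact signs, only one cube and $\pi=\mathrm{id}$ contribute, and they contribute $+1$. This fixes the sign. ◊

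**Theorem 4.3.** *Assume* (2.1) *and the gap condition*

$$Z(2K,R+1)=Z(K,R). \tag{4.4}$$

*Then*

$$\#Z(K,R)=\sum_{x\ \mathrm{admissible}}\Omega(x)\,\operatorname{sgn}\det\tilde J(x), \tag{4.5}$$

*and this sum can be computed in $N M^{O(w^2)}$ long operations.*

*Proof.* 1) If $\Omega(x)\ne0$, every $b_k$ takes both values on the vertices of the cube at $x$. Then $|F_k(x)|\le(M+1)h$, so $x$ passes the residual test.

For $z\in Z(K,R)$ choose a box $Q_z$ of lattice cubes which contains the $\rho$-ball about $z$ and lies in the $2\rho$-ball. By Lemma 2.2 a), $z$ is the only zero in $Q_z$, and $\|F\|_\infty\ge M^{-18}>(M+1)h$ on $\partial Q_z$. Lemma 4.2 applies, and the sum of $\Omega$ over $Q_z$ is $\operatorname{sgn}\det J(z)$.

By (4.2), each cube of $Q_z$ with $\Omega(x)\ne0$ has an admissible corner $x$, and $\operatorname{sgn}\det\tilde J(x)=\operatorname{sgn}\det J(z)$. Thus $Q_z$ contributes exactly 1 to (4.5).

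By (4.1) and (4.4), the cube of any admissible $x$ lies in $Q_{z(x)}$. By (2.3), it lies in no other $Q_z$. This proves (4.5).

2) A term of (4.3) vanishes unless $|\pi(k)-k|\le w$ for all $k$. For such $\pi$, the set $I_k=\{\pi(1),\dots,\pi(k)\}$ contains all $i\le k-w$ and no $i>k+w$. It is therefore described by $2w$ bits.

Add these bits to the states in the proof of Theorem 4.1, and choose $\pi(k)$ when row $k$ is treated. Give this transition the weight

$$(-1)^{\#\{i\in I_{k-1}\,\mid\, i>\pi(k)\}}\,\big(b_k(v_k)-b_k(v_{k-1})\big)\in\{0,\pm1\}.$$

The weight is determined by $I_{k-1}$, $\pi(k)$ and the $x_i$ with $|i-k|\le w$. At an accepting final state, multiply by the sign returned by Lemma 3.1.

Then (4.5) is the sum, over all accepting paths, of the products of their weights. It is accumulated level by level. There are at most $M^{O(N)}$ paths, so all integers have $O(N\log M)$ bits. ◊

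Condition (4.4) holds in particular if all zeros of $F$ belong to $Z(K,R)$. It puts no restriction on points where the residual is merely small, or on zeros with $\kappa>2K$.

### c) Variational Problems

For minimization problems, a small random perturbation supplies the conditioning hypothesis. The argument is a continuous analogue of the winner gap estimate of Beier/Vöcking [5].

**Corollary 4.4.** *Let $c$ be as in Theorem* 4.1 b), *and let $F=\operatorname{grad}c$ satisfy* (2.1). *Let $0<\eta,\delta\le1$. Suppose that for each $\xi\in[-\eta,\eta]^N$ the function $c_\xi(x)=c(x)-\xi^Tx$ has a global minimizer $x^*$ with $\|x^*\|_\infty\le R$.*

*If $\xi$ is uniformly distributed on this cube, then with probability at least $1-\delta$ one finds a point from which Newton's method for $F=\xi$ converges quadratically to $x^*$. The cost is $(NM/(\eta\delta))^{O(w^2)}$ operations.*

*Proof.* Put $B=[-R-1,R+1]^N$, $v(\xi)=\max_B(-c_\xi)$ and $\lambda=6NR/(\eta\delta)$. As a function of $\xi_k\in\mathbb R$, $v$ is convex, and its second derivative is a measure $m$ of mass at most $4R$.

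By the Hardy–Littlewood inequality (see [20, Chapter 7]), the points $t$ with $m([t-s,t+s])>2\lambda s$ for some $s>0$ form a set of length at most $12R/\lambda$. So with probability at least $1-\delta$, no coordinate $\xi_k$ is such a point. In that case

$$v(\xi+se_k)\le v(\xi)+sx_k^*+\lambda s^2\quad\text{for all }s\text{ and }k.$$

For $x\in B$ the left side is at least $-c_\xi(x)+sx_k$. Optimizing over $s$ and $k$ gives

$$c_\xi(x)-c_\xi(x^*)\ge\|x-x^*\|_\infty^2/(4\lambda).$$

Hence $\kappa(x^*)\le K:=\lceil2\lambda N\rceil$. Apply Theorem 4.1 b) to $F-\xi$ and $c_\xi$, with $M'=\max\{M+1,K\}$ in place of $M$. The resulting zero $z$ satisfies $\|z-x^*\|_\infty^2\le4\lambda NM'^{-24}\le2M'^{-23}$. By (2.3), $z=x^*$. ◊

## 5. Application to Multiple Shooting

(5.1) **Assumptions on the Boundary Value Problem.** *The functions $f$, $f_y$, $f_{yy}$ are continuous, $r$ is $C^2$, and $\|f_y\|_\infty\le1$. An integer $L\ge1$ bounds $\|f(t,0)\|_\infty$, $\|r(0,0)\|_\infty$ and $\|r'\|_\infty$. For each component of $f(t,\cdot)$ and of $r$, it also bounds the sum of the moduli of the second derivatives.*

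Now $Z(K,R)$ refers to the system (1.2). An evaluation means evaluating $r$ and $r'$, or integrating the differential equation and its variational equation over one unit interval, to accuracy $h$.

**Theorem 5.1.** *Assume* (5.1), *and put $M=\max\{10L,6n,K,R\}$.*

a) *In $T M^{O(n^2)}$ operations one either proves that $Z(K,R)$ is empty, or finds initial data from which the ordinary Newton method for* (1.2) *converges to a point of $Z(2K,R+1)$. The error after $l$ steps is at most $2^{-2^l}$.*

b) *If* (4.4) *holds, $\#Z(K,R)$ is computed exactly in $T M^{O(n^2)}$ operations on integers of $O(nT\log M)$ bits.*

*Proof.* Number the blocks of (1.2) by $j=0,\dots,T$, with the boundary condition last. Block $j$ involves $s_j$ and its cyclic successor. Arrange both the unknowns and the equations in the order

$$0,\ T,\ 1,\ T-1,\ 2,\ \dots$$

Cyclic neighbours are now at most two places apart. This gives a band system with $N=n(T+1)$ and $w=3n-1$, and $\kappa$ is unchanged.

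Gronwall's inequality gives $\|\varphi_j(0)\|_\infty\le(e-1)L$ and $\|\varphi_j'\|_\infty\le e$. It also bounds the sum of the moduli of the second derivatives of each component by $e^2L$. Thus (2.1) holds, and Theorems 4.1 and 4.3 apply. ◊

*Remark 1.* The hypothesis on $\kappa$ follows from the usual notion of a well-conditioned problem. Suppose that the linearization at a solution satisfies

$$\sup_t\|\zeta\|_\infty\le K_0\max\Big\{\operatorname*{ess\,sup}_t\|\zeta'-f_y\zeta\|_\infty,\ \|r'\cdot(\zeta(0),\zeta(T))\|_\infty\Big\}$$

for all Lipschitz functions $\zeta$. Let $\Phi$ be its propagator. Given $J\,\delta s=d$, insert the continuous function equal to $\Phi(t,j)\delta s_j-(t-j)d_j$ on $[j,j+1]$. This yields $\|J^{-1}\|_\infty\le2K_0$. By Lemma 2.1, $\kappa\le\max\{10L,6n,\lceil K_0\rceil\}^7$, independently of $T$.

*Remark 2.* If $f$ does not depend on $t$, the levels of the graph repeat with period $2n$, apart from $O(n)$ levels at either end. By repeated squaring, the count in b) then needs only $M^{O(n^2)}\log(T+1)$ integer additions and multiplications.

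## 6. Lower Bounds

The *exponential time hypothesis* (ETH) is used in the following form, equivalent to the usual one by Impagliazzo/Paturi/Zane [15]: for some $\epsilon>0$, satisfiability of 3-CNF formulas with $\nu$ clauses cannot be decided in time $O(2^{\epsilon\nu})$.

The problems below satisfy (5.1) with $L=O(n)$, and all their solutions are bounded by 3. They are specified by finitely many rational coefficients. Time means deterministic Turing machine time.

**Theorem 6.1.** a) *For $n=4$ it is NP-hard to decide whether* (1.1) *has a solution. This remains true if, at every solution, all singular values of $J$ but one are at least a constant times $T^{-2}$.*

*Under ETH there is a $\gamma>0$ such that the following hold for every sufficiently large fixed $n$.*

b) *Given $K$ with $Z(K,3)\ne\emptyset$, no algorithm always finds a point within $\frac12$ of some solution of* (1.2), *in the maximum norm, in time $O((TK)^{\gamma n})$.*

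c) *No algorithm distinguishes, in time $O(T^{\gamma n^2})$, the problems having a solution with $\kappa\le T^2$ from those in which every solution has $\kappa\ge e^{\sqrt T}$.*

For large $T$, the procedure of Theorem 5.1 a), with $K=T^2$, makes the distinction in c) in time $T^{O(n^2)}$. Its exponent therefore has the right order.

*Proof.* Below, $C$ denotes absolute constants.

1) *Moves.* The differential equation is assembled from consecutive moves. A move either adds to some coordinates a function $G$ of the other coordinates, or halves some coordinates.

The first kind is realized by the vector field $\beta(t)G$. The second is realized by $-\beta(t)(\log2)\,p$ on the coordinates $p$ concerned. Here $\beta\ge0$ is a smooth bump with integral 1. All functions $G$ used have first and second derivatives bounded by $C$ in the sense of (5.1). Giving each move a sufficiently large, fixed, integer duration ensures $\|f_y\|_\infty\le1$.

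2) *A source of bits.* The construction uses the anti-integrable regime of Aubry/Abramovici [4]. Fix a smooth $g$ with $g(a)=10(|a|-1)$ for $|a|\ge\frac14$, and $g\le-7$ elsewhere. Fix a smooth $\psi$ equal to 0 for $a\le-\frac12$ and to 1 for $a\ge\frac12$.

On two coordinates $(a,b)$ perform $m$ times the pair of moves

$$a\leftarrow a+b,\qquad b\leftarrow b+g(a)-2a,$$

and finally $a\leftarrow a+b$ once more. Impose $a(0)=a(T)=0$. The successive values of $a$ satisfy

$$a_{i+1}+a_{i-1}=g(a_i)\quad(1\le i\le m),\qquad a_0=a_{m+1}=0. \tag{6.1}$$

Looking at the largest $|a_i|$ shows that it is at most $\frac54$. Then $|g(a_i)|\le\frac52$, so $\frac34\le|a_i|\le\frac54$ for $1\le i\le m$.

Conversely, for any signs $\varepsilon_i$, the diagonally dominant system $a_{i+1}+a_{i-1}=10(\varepsilon_ia_i-1)$ has a unique solution, and it satisfies $\varepsilon_ia_i\ge\frac34$. So (6.1) has exactly one solution for each sequence of bits $u_i=\psi(a_i)$.

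Moves on further coordinates may be inserted while $a=a_i$, and may use $\psi(a)$. Since $\psi'(a_i)=0$, the linearized equations for these coordinates decouple from those for $(a,b)$. Defects of size at most 1 in the linearization of (1.2) produce right-hand sides of size at most $CT$ in the linearization of (6.1). By diagonal dominance, the $(a,b)$-block of $J^{-1}$ has row sum norm at most $CT$.

3) *Encoding a formula.* This is the usual reduction to subset sum (see [12]). Write each of the $\nu$ clauses as $\ell_1+\ell_2+\ell_3+u+u'=3$, with two new bits $u,u'$. The residual of each equation is an integer in $[-3,2]$.

Divide the equations into $d$ groups of at most $\lceil\nu/d\rceil$. In each group, add the residuals with weights $1,4,16,\dots$. Such a sum vanishes only if all its terms do, as the lowest nonzero term shows. One obtains

$$S(u)=S_0+\sum_{i=1}^qu_iS_i\in\mathbb Z^d,\qquad q\le5\nu,$$

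which has a zero in $\{0,1\}^q$ exactly when the formula is satisfiable. In each component, the moduli of the coefficients sum to at most $D:=3\cdot4^{\lceil\nu/d\rceil}$.

4) *Proof of* a) *and* b). Take $m=q$ and $d=n-3$. Add coordinates $p\in\mathbb R^d$ and $v\in\mathbb R$, with $p(0)=0$ and $v'=0$. Insert moves which add $S_0/D$ and the terms $\psi(a_i)S_i/D$ to $p$. Then $T=O(\nu)$ and $p(T)=S(u)/D$. The last boundary condition is

$$\tanh\big(v(T)^2+\|p(T)\|^2-1/(4D^2)\big)=0.$$

It holds exactly when $S(u)=0$ and $v=\pm1/(2D)$.

At a solution, the last row of $J$ is $\pm\delta v(T)/D$. Multiplying this row by $D$ gives a matrix whose inverse has row sum norm at most $CT$, and hence spectral norm at most $C\sqrt n\,T^2$. This is a change of rank one. Interlacing of singular values proves a), with $d=1$.

It also shows that every solution has $\kappa\le K:=\lceil C\sqrt n\,DT^2\rceil$. A point within $\frac12$ of a solution reveals the bits $u_i$. An algorithm as in b), stopped at its time bound and followed by a check of these bits, would decide satisfiability. For fixed $n\ge6$ it would take time $\nu^{O(1)}2^{4\gamma\nu}$. For small $\gamma$ this contradicts ETH.

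5) *Proof of* c). Let $n=2k+2$; for odd $n$ add a constant coordinate with initial value 0. Take $d=k(k-1)/2$, and read each $S_i$ as a skew-symmetric $(k,k)$-matrix. Put

$$\Delta=kD,\qquad X_i=S_i/\Delta,\qquad X(u)=S(u)/\Delta.$$

The matrix $X(u)$ and all partial sums of its terms are bounded by 1 in both norms. Let $\theta$ be the largest power of $\frac12$ not exceeding $1/(12k\Delta^2)$.

Add coordinates $v,p\in\mathbb R^k$ with $v(0)=p(0)=0$. A *round* uses $q$ new bits and consists of the following moves, with $\tanh$ taken componentwise:

$$p\leftarrow p+X_0\tanh v,\qquad p\leftarrow p+\psi(a)X_i\tanh v\quad(1\le i\le q),\qquad v\leftarrow v+p,\qquad p\leftarrow\theta p.$$

The last of these is a sequence of halvings. Including the moves of step 2, a round has duration $\tau=O(\nu+\log\Delta)$. Perform $B=C_1\tau(3k\Delta^2)^2$ rounds, where $C_1\ge2$ is a large absolute integer. Then $T\le2B\tau$, so

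$$B/(3k\Delta^2)\ge\sqrt T. \tag{6.2}$$

Every solution has $v=p=0$. The linearization of a round with matrix $X=X(u)$ is

$$v^+=v+p+Xv,\qquad p^+=\theta(p+Xv). \tag{6.3}$$

Suppose the formula is satisfiable, and choose $X=0$ in every round. All powers of the map (6.3) are then bounded by $C$, and so is the forward propagator over any part of a round. Hence $\|J^{-1}\|_\infty\le CT$. Consequently $\kappa\le C\sqrt n\,T^{3/2}\le T^2$, by the choice of $C_1$.

Suppose the formula is not satisfiable. Then $X\ne0$ in every round of every solution. Since $X$ is skew-symmetric, with an entry of modulus at least $1/\Delta$,

$$\|(I+X)^{-1}\|\le1,\qquad\det(I+X)\ge1+\Delta^{-2}.$$

Consider solutions of (6.3) which start with $p=0$. Suppose $p=Pv$ with $\|P\|\le3\theta$ before a round. Then $v^+=(I+X+P)v$ and $p^+=P^+v^+$, where

$$P^+=\theta(X+P)(I+X+P)^{-1},\qquad\|P^+\|\le3\theta.$$

So the bound on $P$ persists. Moreover,

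$$|\det(I+X+P)|\ge(1+\Delta^{-2})(1-3\theta)^k\ge1+\tfrac12\Delta^{-2}\ge e^{1/(3\Delta^2)}.$$

The linear map $v(0)\mapsto v(T)$ therefore has norm at least $e^{B/(3k\Delta^2)}$. It is a block of $J^{-1}$, so (6.2) gives $\kappa\ge e^{\sqrt T}$.

Finally, for fixed large $n$ one has $d\ge n^2/10$ and $T=O(\nu^2D^4)=O(\nu^22^{80\nu/n^2})$. Writing down the problem takes time $T^{O(1)}$, with an absolute exponent. An algorithm as in c) would thus decide satisfiability in time $\nu^{O(1)}2^{80\gamma\nu}$. For small $\gamma$ this contradicts ETH. ◊

## Conclusion

For a fixed number of differential equations with bounded derivatives, the existence of one bounded, well-conditioned solution makes a boundary value problem globally solvable at a cost linear in the interval length. No initial guess is needed, and the Jacobian may be singular elsewhere. Under the gap condition (4.4), such solutions can also be counted exactly. By contrast, unless P = NP, no polynomial-time method decides solvability for all problems with numerical rank defect one. This includes methods built on rank reduction [10, 11].

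These are complexity results. The powers of $M$ have not been optimized, and the search is not proposed as a practical code. One question is left open. If a solution of *arbitrary* condition is accepted as output, the best exponent is only known, under ETH, to lie between the orders $n$ and $n^2$.
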